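# From Cycles to Networks: Orientation Estimation Near the Statistical Limit on Every Pose Graph

Claude

*Autonomous unpublished manuscript*

*Abstract*—Carlone and Censi showed that estimating planar orientations from relative angles becomes a linear problem once one knows an integer vector that counts the wraparounds along the cycles of the graph. Their estimator screens candidates for this vector cycle by cycle, and may return exponentially many. We prove that on every graph, with arbitrary noise variances, the vector can be found in polynomial time almost whenever it can be found at all. Let the graph have $m$ edges. Suppose that some estimator, however slow, succeeds with probability $1-p\ge 1/2$ when all standard deviations are inflated by a factor $O(\sqrt{\log\log m})$. Then our algorithm succeeds with probability $1-p$ at the actual noise level. It likewise competes with the best estimator that returns $N$ hypotheses, in time polynomial in $N$, at the price of a further factor $O(\sqrt{\log\log N})$. The algorithm resolves whole networks of noisy walks at once. A new area inequality for weighted graphs shows that a suitable network exists at every stage.

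## I. INTRODUCTION

In a planar *pose graph*, every node has an unknown orientation and every edge carries a noisy measurement of a difference of orientations, known only modulo $2\pi$. Carlone and Censi [1] located all the difficulty of the problem in one integer vector $\gamma^\circ$, with an entry for each independent cycle. Given $\gamma^\circ$, linear least squares yields an estimate whose error is a wrapped Gaussian.

They proposed two ways to find $\gamma^\circ$. Maximum likelihood requires solving a closest vector problem in a lattice. Their INTEGER-SCREENING algorithm instead returns a set that contains $\gamma^\circ$ with prescribed probability. This set is small in their experiments, but it comes with no comparison to the smallest set that the data allow.

This paper asks how much noise tolerance is lost by insisting on polynomial time. We show that the loss in standard deviation is $O(\sqrt{\log\log m})$ on every graph with $m$ edges, with no assumption on topology or variances. We also prove a multi-hypothesis version, and we determine the statistical threshold up to the same factor.

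*Related work in robotics*: Most later guarantees concern semidefinite relaxations of the chordal cost. These certify optimality after the fact [2], and are exact below an instance-dependent noise level [3]. The explicit conditions of Eriksson *et al.* [4], McRae and Boumal [5], and Ding *et al.* [6] depend on a spectral gap, and can miss the statistical limit by a power of $m$. On a square grid they require polynomially small noise, although rounding each face recovers $\gamma^\circ$ at variances of order $1/\log m$.

*Related work in other fields*: Angular synchronization [7] is well understood on complete graphs [8], and weak recovery has been studied on grids [9]. Sequential conditional rounding is classical in lattice decoding [10] and satellite positioning [11]. On general lattices its guarantee degrades exponentially with the dimension, and even a polynomial loss would break learning with errors [12]. Closest vectors can be found efficiently in the lattice of integer flows [13], but the lattice of [1] is its dual, which that result does not cover.

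*Paper outline*: Section II collects preliminaries. Section III states the problem and bounds what any estimator can do. Section IV shows how a *network* of walks reveals an integer. Section V proves the area inequality, and Section VI uses it to construct networks. Section VII assembles the algorithm and proves the main result, Theorem 14.

*Relation with previous work*: The lattice formulation and the idea of conditioning on resolved integers come from [1]. Lemma 5 extends to lists an argument of Chung *et al.* [14]. Our labels are the Albanese map of a graph [15], and Section IV adapts the usual dual certificate for synchronization. The area inequality is related to Wente's inequality [16] and to averaging over the position of a vortex [17]. The alternative between a short loop and large balls echoes Gromov's systolic argument [18]. The Appendix follows the method of Bourgain and Tzafriri [19]. To our knowledge, the area inequality, the network construction and the main theorem are new.

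## II. PRELIMINARIES

We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and set $L_x=\log\log(16x)$. The map $\langle\cdot\rangle_{2\pi}$ reduces an angle to $(-\pi,\pi]$. Table I lists the main symbols.

TABLE I. MAIN SYMBOLS

| Symbol | Meaning |
|---|---|
| $n+1,\ m,\ \ell=m-n$ | Numbers of nodes, edges and independent cycles |
| $c_e=\sigma_e^{-2}$ | Conductance of edge $e$ |
| $\mathcal H,\ \Lambda$ | Harmonic vectors; lattice of hypotheses |
| $\kappa_j$ | Square of the $j$-th successive minimum of $\Lambda$ |
| $H,\ d$ | Unresolved subspace; its dimension |
| $u_e^H,\ \mu_H$ | Edge labels; node masses |
| $p_N(s)$ | Least failure probability with $N$ hypotheses at noise level $s$ |

### A. Harmonic vectors and labels

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected graph without self-loops, with $\ell\ge1$ and reduced incidence matrix $A$. Each edge has two orientations, $e$ and $-e$, and $\mathrm{out}(x)$ is the set of oriented edges leaving $x$. For $h\in\mathbb R^m$ we put $h_{-e}=-h_e$. Likewise the coordinate vectors satisfy $\mathbf 1_{-e}=-\mathbf 1_e$.

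We give $\mathbb R^m$ the inner product $\langle h,h'\rangle=\sum_{e\in\mathcal E}c_eh_eh'_e$, and write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$. The orthogonal complement $\mathcal H$ of the gradients $A^{\mathsf T}\theta$ has dimension $\ell$. It consists of the *harmonic* vectors, for which $\sum_{e\in\mathrm{out}(x)}c_eh_e=0$ at every node. We write $\Pi_W$ for the orthogonal projection onto $W$, and $\Pi=\Pi_{\mathcal H}$.

Let $H\subseteq\mathcal H$ be a subspace. The *label* of an edge is the vector $u_e=u_e^H\in H$ such that $\langle u_e,h\rangle=h_e$ for all $h\in H$. The label of a walk is the sum of the labels of its steps. Define the *masses*

$$\mu_H(x)=\tfrac12\sum_{e\in\mathrm{out}(x)}c_e|u_e|^2,\qquad \mu_h(x)=\tfrac12\sum_{e\in\mathrm{out}(x)}c_eh_e^2 .$$

Then $\mu_H$ is the sum of $\mu_h$ over an orthonormal basis of $H$, and

$$\sum_{e\in\mathrm{out}(x)}c_eu_e=0,\qquad \sum_{e\in\mathcal E}c_e\,u_e\otimes u_e=I_H,\qquad \mu_H(\mathcal V)=\dim H. \tag{1}$$

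### B. Results used without proof

**Lemma 1** (Poincaré–Sobolev inequality [21]). *If $F$ is a real function of bounded variation on an open square $Q$, with mean $F_Q$, then $\|F-F_Q\|_{L^2(Q)}\lesssim|DF|(Q)$.*

**Lemma 2** (Gaussian matrices [22]). *If a Hermitian matrix $Y$ of order at most $d$ is linear in a standard Gaussian vector and $\mathbb EY^2\preceq RI$, then $\mathbb P(\|Y\|\ge x)\le2d\exp(-x^2/2R)$.*

**Lemma 3** (Resistance clustering [20, Theorem 3]). *Fix a small $\varepsilon>0$. A graph with $T$ nodes and total edge weight $W$ can be partitioned in polynomial time so that the edges between parts weigh at most $\varepsilon W$, and all effective resistances within each induced part are $O(\varepsilon^{-3}T/W)$.*

**Lemma 4** (Lattices of small rank [23]). *In a lattice of rank $d$, a point closest to a given target, and all Voronoi-relevant vectors, can be computed in time $2^{O(d)}$ times a polynomial in the input size.*

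Every lattice point that is not closest has a strictly closer Voronoi neighbor. Best-first search therefore lists the $N$ points closest to a generic target, at a further cost polynomial in $N$ and $2^d$.

## III. PROBLEM STATEMENT: CONFIDENCE SETS FOR THE INTEGER VECTOR

At *noise level* $s$, the measurements are

$$\check\delta=\langle A^{\mathsf T}\theta^\circ+s\epsilon\rangle_{2\pi}=A^{\mathsf T}\theta^\circ+s\epsilon+2\pi k^\circ,$$

where the $\epsilon_e\sim\mathcal N(0,\sigma_e^2)$ are independent and $k^\circ\in\mathbb Z^m$. The actual noise level is $s=1$; larger levels serve only as a benchmark. For a fundamental cycle basis matrix $C$, put $\gamma^\circ=Ck^\circ$.

**Problem 1** (Multi-hypothesis estimation). *Given $\mathcal G$, the variances and $\check\delta$, return at most $N$ vectors, one of which is $\gamma^\circ$.*

Let $p_N(s)$ be the least failure probability of any estimator, of unlimited running time, when $\theta^\circ$ is uniformly distributed. No estimator can guarantee less for all $\theta^\circ$.

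### A. Choosing coordinates

Define $\Lambda=2\pi\Pi\mathbb Z^m$ and $\lambda^\circ=2\pi\Pi k^\circ$. Then

$$b\doteq\Pi\check\delta=\lambda^\circ+sa,$$

where $a=\Pi\epsilon$ is a standard Gaussian vector in $\mathcal H$. The map $\lambda\mapsto C\lambda/2\pi$ is a bijection from $\Lambda$ to $\mathbb Z^\ell$ that sends $\lambda^\circ$ to $\gamma^\circ$. It turns $|b-\lambda|^2$ into the objective of [1, Problem 7]. From now on we estimate $\lambda^\circ$.

### B. What no estimator can do

Let $\kappa_j$ be the least number such that $\Lambda$ has $j$ linearly independent vectors of squared norm at most $\kappa_j$.

**Lemma 5** (Necessary conditions). *For all $N$ and $s$,*

$$\sum_{\lambda\in\Lambda}\mathrm e^{-|\lambda|^2/2s^2}\le\frac N{1-p_N(s)}. \tag{2}$$

*Consequently, for every $j\le\ell$:*

1) *if $p_1(s)\le p\le1/2$, then $\kappa_j\ge2s^2\log(j/p)$;*
2) *if $p_N(s)\le1/2$, then $\kappa_j\ge2s^2\log(j/\log2N)$.*

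*Proof:* Given $a$, the vector $\check\delta$ is uniform on a coset of the torus of gradients. This coset determines, and is determined by, $sa$ modulo $\Lambda$. Hence the posterior weight of $\lambda$ is proportional to $\mathrm e^{-|b-\lambda|^2/2s^2}$, and the best estimator returns the $N$ lattice points closest to $b$.

This estimator succeeds when $sa$ lies in the set $V$ of points that have the origin among their $N$ closest lattice points. The translates of $V$ cover almost every point $N$ times. Since $V=-V$, pairing opposite points gives

$$\mathbb P(sa\in V+\lambda)\ge\mathrm e^{-|\lambda|^2/2s^2}\,\mathbb P(sa\in V).$$

Summing over $\lambda$ proves (2).

Take independent lattice vectors $\lambda_1,\dots,\lambda_j$ of squared norm at most $\kappa_j$, and put $x=\mathrm e^{-\kappa_j/2s^2}$. In case 1, the terms $\pm\lambda_i$ give $2jx\le p/(1-p)\le2p$. In case 2, use all combinations with coefficients in $\{-1,0,1\}$. Jensen's inequality over the signs gives $2N\ge(1+2x)^j\ge\mathrm e^{jx}$. ∎

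The rest of the paper shows that these conditions are nearly sufficient, even in polynomial time.

## IV. RESOLVING INTEGERS: FROM CYCLES TO NETWORKS

Suppose that we know a point $\lambda_0\in\Lambda$ and a subspace $H$, of dimension $d\ge1$, with $\lambda^\circ-\lambda_0\in H$. If $v$ is the label of a closed walk, then $\langle v,\lambda^\circ-\lambda_0\rangle\in2\pi\mathbb Z$, and we observe this number with Gaussian error of variance $|v|^2$. Rounding is reliable only if $v$ is short. This section describes a structure that can replace a short cycle.

### A. Decoding a network

**Definition 6** (Network). Let $\Gamma$ be a connected multigraph, possibly with loops, whose nodes are placed at nodes of $\mathcal G$. Each edge $f=(i,j)$ has a weight $w_f>0$ and is represented by a walk in $\mathcal G$ between its ends, with label $v_f\in H$. We call $\Gamma$ an *$R$-network* for $H$ if:

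1) $|v_f|^2\le R$ for all $f$, and $\sum_fw_f\,v_f\otimes v_f\preceq I_H$;
2) with conductances $w_f$, all effective resistances are at most $R$;
3) some cycle of $\Gamma$ has a nonzero label;
4) $\Gamma$ has at most $d$ nodes and $d^2$ edges.

A closed walk with label $v\ne0$ is a $|v|^2$-network consisting of one loop. All four properties can be checked without the measurements.

**Proposition 7** (Decoding). *Given an $R$-network, a polynomial-time procedure computes $\langle v,\lambda^\circ-\lambda_0\rangle$ for the label $v$ of any of its cycles. It is correct outside an event that depends only on $a$ and the network, and has probability at most $4d^2\exp(-1/(32R))$.*

*Proof:* Put $\delta_f=\langle v_f,b-\lambda_0\rangle$ and $\xi_f=\langle v_f,a\rangle$. The difference $\delta_f-\xi_f$ is the sum of $\lambda^\circ-\lambda_0$ along a walk, so it is a gradient on $\Gamma$ modulo $2\pi$. Let $r$ be $\xi$ minus its $w$-orthogonal projection onto the gradients of $\Gamma$. Then $(w_fr_f)$ is a circulation, and for some $\vartheta$ vanishing at a root node $0$,

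$$\delta_f\equiv r_f+\vartheta_j-\vartheta_i\pmod{2\pi}.$$

*1) The good event:* By property 1, for every vector $x$ on the edges of $\Gamma$,

$$\operatorname{Var}\sum_fw_f\xi_fx_f=\Big|\sum_fw_fx_fv_f\Big|^2\le\sum_fw_fx_f^2. \tag{3}$$

Projecting $x$ shows that the same upper bound holds with $r$ in place of $\xi$. If $x$ is the potential gradient of the unit current between the ends of $f$, the sum on the left of (3) equals $\xi_f-r_f$, and the right side is at most $R$. Hence $\operatorname{Var}r_f\le4R$.

For real functions $\varphi,\psi$ on the nodes, define

$$\beta(\varphi,\psi)=\sum_fw_fr_f(\varphi_i\psi_j-\varphi_j\psi_i)=\sum_fw_fr_f(\varphi_i+\varphi_j)(\psi_j-\psi_i).$$

The two expressions agree because $(w_fr_f)$ is a circulation. The form is antisymmetric and ignores additive constants. Consider it on functions vanishing at the root, with squared norm $\sum_fw_f(\psi_j-\psi_i)^2$.

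For an orthonormal basis $(\varphi^l)$, the number $\sum_l(\varphi_i^l)^2$ is the resistance between $i$ and the root. Thus (3) gives $\sum_l\mathbb E\beta(\varphi^l,\psi)^2\le4R$ for every unit $\psi$. Apply Lemma 2 to $\mathrm i\beta$, and a Gaussian tail bound to each $r_f$. Outside an event of the stated probability,

$$\|\beta\|\le\tfrac12\quad\text{and}\quad\max_f|r_f|\le1. \tag{4}$$

*2) The procedure:* Over Hermitian matrices $X\succeq0$ with unit diagonal, minimize

$$\Phi(X)=\sum_fw_f\arccos^2\!\big(\operatorname{Re}(\mathrm e^{-\mathrm i\delta_f}X_{ji})\big)$$

to accuracy $1/(800R)$, and put $\hat\vartheta_j=\arg X_{j0}$. This is a convex program, since the derivative of $\arccos^2$ at $\cos r$ is $-2r/\sin r$, which increases with $\cos r$.

For the analysis, conjugate $X$ by $\operatorname{diag}(\mathrm e^{\mathrm i\vartheta_j})$, so that $\delta_f$ becomes $r_f$. Write $X_{ji}=z_i^*z_j$ with complex unit vectors $z_j$. The tangent line of $\arccos^2$ at $\cos r_f$ gives

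$$\Phi(X)-\sum_fw_fr_f^2\ge\sum_fw_f\big(r_f\cot r_f\,|z_j-z_i|^2-2r_f\operatorname{Im}X_{ji}\big).$$

Here $r_f\cot r_f\ge\cot1>5/8$. Apply (4) to the real and imaginary parts of each coordinate of $z$. The imaginary terms then total at most $\frac12\sum_fw_f|z_j-z_i|^2$, so the right side is at least $\frac18\sum_fw_f|z_j-z_i|^2$.

The all-ones matrix makes the left side zero. Our approximate minimizer therefore satisfies, by property 2,

$$|z_j-z_0|^2\le R\sum_{f=(i,i')}w_f|z_{i'}-z_i|^2\le1/100.$$

In the original coordinates, $\hat\vartheta_j$ is within $0.11$ of $\vartheta_j$ modulo $2\pi$. Hence $\langle\delta_f-\hat\vartheta_j+\hat\vartheta_i\rangle_{2\pi}$ equals $r_f$ plus a real gradient. Its sum around a cycle with label $v$ is $\langle v,a\rangle$. Subtracting this from the sum of the $\delta_f$ gives the answer. ∎

### B. A simple example

Take a 6-regular expander of girth $\gtrsim\log m$, with all variances equal to $\sigma^2$. By (1) and the spectral gap, the graph itself is an $O(\sigma^2)$-network for $\mathcal H$. Thus $\gamma^\circ$ is recoverable up to variances of order $1/\log m$.

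In any cycle basis, however, every cycle has variance $\gtrsim\sigma^2\log m$. At confidence $1/2$ or more, the intervals of INTEGER-SCREENING therefore have length $\gtrsim\sigma\log m$. Once $\sigma^2$ exceeds a constant times $1/\log^2m$, each contains two integers, and that algorithm returns at least $2^\ell$ hypotheses. No choice of basis can give it the guarantee of Theorem 14.

## V. AN AREA INEQUALITY

This section exploits the fact that $\Lambda$ comes from a graph. Fix $\kappa>0$, and let $M$ be the span of the lattice vectors of squared norm less than $\kappa$.

A *chart* is a set $U\subseteq\mathcal V$ with a map $\phi:U\to H$. An oriented edge $e=(x,y)$ with $x\in U$ is *internal* if $y\in U$ and $\phi(y)=\phi(x)+u_e$. Otherwise it is an *exit*. For $\psi:U\to\mathbb R$, define

$$\mathcal D(\psi)=\sum_{\text{internal}}c_e(\psi(x)-\psi(y))^2+\sum_{\text{exits}}c_e\psi(x)^2,$$

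where each internal edge is counted in one orientation only.

**Proposition 8** (Area inequality). *Let $\psi\ge0$ be a function on a chart whose support $S$ satisfies $\mu_M(S)\le1$. For every $h\in H\cap M^\perp$,*

$$\sum_x\psi(x)\mu_h(x)\lesssim\sqrt{\frac{L_m\,\mathcal D(\psi)}\kappa}\;\mu_h(S).$$

We draw the chart in a half-plane and attach a lattice vector to each point. The left side becomes an integral of these vectors, and we show that they lie in $M$ outside a set of small area.

### A. The drawing

Restricting the chart to $S$ leaves $\mathcal D(\psi)$ unchanged. We may assume $\mu_h(S)>0$. Then $\mathcal D(\psi)>0$, since otherwise there would be no exits and $h$ would be a gradient. By homogeneity, assume $\mu_h(S)=\mathcal D(\psi)=1$.

Place $x\in S$ at $(\langle\phi(x),h\rangle,\psi(x))$. Draw each internal edge once, as a segment between its ends. Draw each exit $e\in\mathrm{out}(x)$ as a segment from $x$ to $(\langle\phi(x),h\rangle+h_e,0)$. There are at most $2m$ segments. A segment $\varsigma$ that represents the oriented edge $e=e(\varsigma)$ advances horizontally by $h_e$.

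For a subspace $W\subseteq\mathcal H$, define measures by summing over the segments of positive length:

$$\nu(Q)=\sum_\varsigma c_e|\varsigma|\,|\varsigma\cap Q|,\qquad\nu_W(Q)=\sum_\varsigma c_e|u_e^W|^2\frac{|\varsigma\cap Q|}{|\varsigma|}.$$

Their total masses are at most $2\mu_h(S)+\mathcal D(\psi)=3$ and $2\mu_W(S)$, respectively.

For a generic point $z$ of the upper half-plane, let $\chi_\varsigma(z)$ be $+1$ or $-1$ if $\varsigma$ passes above $z$ rightwards or leftwards, and $0$ otherwise. Put

$$F(z)=2\pi\,\Pi\sum_\varsigma\chi_\varsigma(z)\mathbf 1_{e(\varsigma)}\in\Lambda .$$

The integral of $\chi_\varsigma$ is $h_e$ times the mean height of $\varsigma$. Therefore

$$\int\langle h,F(z)\rangle\,dz=2\pi\sum_x\psi(x)\mu_h(x). \tag{5}$$

Fix a large square $Q^*$ that rests on the horizontal axis and covers the drawing. Choose it so that no segment runs along a side of a dyadic subsquare. All squares below are open dyadic subsquares of $Q^*$. The *density* of $Q$ is $\nu(Q)/|Q|$.

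**Lemma 9** (Oscillation). *For every square $Q$ and subspace $W$,*

$$\int_Q|\Pi_W(F-F_Q)|^2\lesssim\nu_W(Q)\,\nu(Q). \tag{6}$$

*If $Q_0\supset\dots\supset Q_i$ belong to consecutive generations and have density at most $\omega$, then*

$$|F_{Q_i}-F_{Q_0}|^2\lesssim\omega\,i. \tag{7}$$

*Proof:* For $\zeta\in\mathcal H$, let $F^\zeta=\langle\zeta,F\rangle=2\pi\sum_\varsigma c_e\zeta_e\chi_\varsigma$. The function $\chi_\varsigma$ jumps across $\varsigma$ and across the vertical lines below its ends. Below a node $x$, the vertical jumps add up to a multiple of $\sum_{e\in\mathrm{out}(x)}c_e\zeta_e=0$. Hence, for every Borel set $E$ in the open half-plane,

$$|DF^\zeta|(E)\le2\pi\sum_\varsigma c_e|\zeta_e|\,|\varsigma\cap E|. \tag{8}$$

Apply Lemma 1 and Cauchy–Schwarz, and sum over an orthonormal basis of $W$, to obtain (6).

For (7), put $\Psi=\sum_{j<i}|Q_j|^{-1/2}\mathbf 1_{Q_j}$ and take a unit vector $\zeta$. Applying Lemma 1 in each $Q_j$, then (8) and Cauchy–Schwarz, gives

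$$|F^\zeta_{Q_i}-F^\zeta_{Q_0}|\lesssim\int\Psi\,d|DF^\zeta|\lesssim\Big(\int\Psi^2d\nu\Big)^{1/2}.$$

The coefficients of $\Psi$ double at each step, so $\Psi^2\le4\sum_{j<i}\mathbf 1_{Q_j}/|Q_j|$. The last integral is thus at most $4\omega i$. ∎

### B. Squares of low density

Set $\omega=\kappa/(B_*L_m)$, where $B_*$ is a sufficiently large absolute constant.

**Lemma 10** (Majority). *If $Q$ has density at most $\omega/100$, then $F$ lies in a single coset of $M$ on at least 97% of $Q$.*

*Proof:* Call $z\in Q$ *good* if every subsquare of $Q$ containing it has density at most $\omega$. The maximal subsquares of larger density are disjoint, and cover area at most $\nu(Q)/\omega\le|Q|/100$.

Let $J=\lceil\log_2(400m)\rceil$. A segment meets at most $2^{J+1}$ of the $4^J$ squares that lie $J$ generations below $Q$. The squares of that generation met by the drawing therefore cover at most $|Q|/100$.

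Let $\eta=4^{-i}$, where $i$ is least such that $\eta\le1/(400J)$. Then $i\lesssim L_m$. Call a coset of $M$ *heavy* in $Q'\subseteq Q$ if the good points of $Q'$ at which $F$ lies in that coset have area at least $\eta|Q'|$.

We claim that at most one coset is heavy in any $Q'$. Suppose that two are, with corresponding sets of good points $E_1,E_2$. Let $W$ be spanned by $M$ and the difference of the two cosets. Then $\mu_W(S)\le\mu_M(S)+1\le2$.

Let $Q(z)$ be the square containing $z$ that lies $i$ generations below $Q'$. If $z$ is good, then $\nu(Q(z))\le\omega\eta|Q'|$. Summing (6) over the squares of this generation that meet $E_1$ gives

$$\int_{E_1}|\Pi_W(F(z)-F_{Q(z)})|^2dz\lesssim\omega\eta|Q'|\le\omega|E_1|.$$

Together with (7), this yields $z_1\in E_1$ with $|\Pi_W(F(z_1)-F_{Q'})|^2\lesssim\omega L_m$. Choose $z_2\in E_2$ in the same way. The lattice vector $F(z_1)-F(z_2)$ lies in $W$, so its squared norm is $\lesssim\omega L_m$. For large $B_*$ this is less than $\kappa$. The vector then lies in $M$, a contradiction.

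Now take a good point $z$ whose square of generation $J$ misses the drawing. All points of that square are good, and $F$ is constant on it by (8). So the coset of $F(z)$ is heavy there.

If this coset is not heavy in $Q$, then $z$ lies in a square $Q'$ of generation less than $J$ such that the coset is heavy in a child of $Q'$ but not in $Q'$. By the claim, each $Q'$ has at most four such cosets, and their good points cover at most $4\eta|Q'|$. Over all $Q'$, these points cover at most $4\eta J|Q|\le|Q|/100$.

On the remaining 97% of $Q$, the value of $F$ lies in the unique heavy coset of $Q$. ∎

*Proof of Proposition 8:* Take $Q^*$ so large that its density is at most $\omega/100$ and $F=0$ on half of it. Its majority coset is then $M$. If a square and its child both satisfy the hypothesis of Lemma 10, their majority cosets agree.

Since $F$ is constant near almost every point, $F(z)\in M$ almost everywhere outside the squares of density greater than $\omega/100$. These cover area at most $300/\omega$, and $F^h$ vanishes elsewhere.

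Since $F^h$ vanishes on half of $Q^*$, Lemma 1 and (8) give $\|F^h\|_{L^2}\lesssim|DF^h|(Q^*)\lesssim1$. By Cauchy–Schwarz, the integral in (5) is $\lesssim\omega^{-1/2}\lesssim\sqrt{L_m/\kappa}$. ∎

## VI. CONSTRUCTING A NETWORK

This section shows that, in the absence of short cycles, the area inequality forces random walks to spread in many directions. A random sample of such walks then contains a network.

We use absolute constants, fixed in the following order. Lemma 13 provides $\varepsilon_1$, and $\Delta_0=20/\varepsilon_1^2$. Next $\rho$ and $K$ are taken large. Finally $B_0,B_1,B_2$ are taken large and $\varepsilon_0$ small.

---

**Algorithm 1**: BUILD-NETWORK$(H,t)$

1. Work with all variances divided by $t$. Put $d=\dim H$ and $\mu=\mu_H$.
2. For each node $q$, explore breadth-first the pairs (node, label) reachable from $(q,0)$ by walks whose partial labels all have norm at most $\rho$. As soon as a node receives two labels, return the resulting loop. Otherwise the search defines a chart $(U_q,\phi_q)$.
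3. Compute the function $g_q$ on $U_q$ that satisfies, for all $\psi$,
$$\mathcal D(\psi,g_q)+\sum_x\psi(x)g_q(x)\mu(x)=\psi(q). \tag{9}$$
Here $\mathcal D(\cdot,\cdot)$ is the bilinear form of $\mathcal D$. Extend $g_q$ by zero.
4. Put $T=\lceil\Delta_0d/K\rceil$. Draw $q_1,\dots,q_T,q'_1,\dots,q'_T$ independently from $\mu/d$, and regard them as $2T$ distinct nodes. For each $(i,j)$ with $Kg_{q_i}(q'_j)\le1$, independently create an edge with probability $Kg_{q_i}(q'_j)$. Represent it by the walk found in step 2, whose label is $\phi_{q_i}(q'_j)$.
5. Maximize $\sum_fw_f$, to accuracy $1$, subject to $0\le w_f\le1$ and $\sum_fw_f\,v_f\otimes v_f\preceq B_0I$.
6. Apply Lemma 3 with $\varepsilon=\varepsilon_1^2/4$. Return a part that is a $B_2$-network with weights $w_f/B_0$. If there is none, report failure.

---

**Theorem 11** (Existence of networks). *Any output of Algorithm 1 is, after undoing the rescaling, a $B_2t$-network. If*

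$$\kappa_{\lceil\varepsilon_0d\rceil}\ge B_1L_m/t,$$

*then the algorithm succeeds with probability at least $1/d$.*

The rescaling multiplies each $\kappa_j$ by $t$ and divides the parameter of a network by $t$, so we take $t=1$. A loop returned in step 2 is a $4\rho^2$-network. This proves the first assertion, and we may assume that no such loop is found.

Use Section V with $\kappa=B_1L_m$. Then $\dim M\le\varepsilon_0d$, and $H'=H\cap M^\perp$ has dimension at least $(1-\varepsilon_0)d$.

### A. A random walk

Consider the walk that, at node $x$, either stops or traverses an edge $e\in\mathrm{out}(x)$, with probabilities proportional to $\mu(x)$ and $c_e$. Let $G$ be the inverse of the weighted Laplacian plus $\operatorname{diag}\mu$. It is symmetric, and $\sum_yG(q,y)\mu(y)=1$. Started at $q$, the walk traverses $e\in\mathrm{out}(x)$ an expected $G(q,x)c_e$ times.

Unless a subscript fixes it, the starting node $q$ is drawn from $\mu/d$. The law of the walk is then invariant under reversal. By (1), its partial labels form a martingale, and its final label $Z$ satisfies

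$$\mathbb E_q|Z|^2=2\ \text{ for every }q,\qquad\mathbb E\,Z\otimes Z=\tfrac2dI. \tag{10}$$

The exits of the chart at $q$ are the steps that take the label outside the ball of radius $\rho$. By Doob's inequality, the walk takes an exit with probability at most $2/\rho^2$.

Equation (9) says that $g_q$ is the Green function of the walk killed at its first exit. Thus $0\le g_q\le G(q,\cdot)$, and the walk stops at $y$ without an exit with probability $g_q(y)\mu(y)$. Its label is then $\phi_q(y)$.

**Lemma 12** (Spreading). $\displaystyle\ \mathbb E\sum_{x:\,g_q(x)>1/K}g_q(x)\mu(x)\le\frac1K.$

*Proof:* For every subspace $W$, the symmetry of $G$ gives $\mathbb E\sum_xg_q(x)\mu_W(x)\le\dim W/d$. Hence the mass $\mu-\mu_{H'}$ contributes at most $\varepsilon_0$. Likewise, the event $\mu_M(\{g_q>1/(2K)\})>1$ has probability at most $2K\varepsilon_0$. It contributes at most that much, because $\sum_xg_q(x)\mu(x)\le1$.

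Fix $q$ outside this event. For $\tau=2^i/(2K)$ with $i\ge0$, put $\psi_\tau=\min\{(g_q-\tau)_+,\tau\}$. Comparing terms and using (9) gives $\mathcal D(\psi_\tau)\le\mathcal D(\psi_\tau,g_q)\le\tau$. Also $\mu(\{g_q>\tau\})\le1/\tau$.

Summing Proposition 8 over an orthonormal basis of $H'$ gives

$$\sum_x\psi_\tau(x)\mu_{H'}(x)\lesssim(B_1\tau)^{-1/2}.$$

The functions $\psi_\tau$ add up to $(g_q-1/(2K))_+$, which is at least $g_q/2$ wherever $g_q>1/K$. The expectation in the lemma is therefore $\lesssim\sqrt{K/B_1}+K\varepsilon_0$. Take $B_1$ large and $\varepsilon_0$ small. ∎

Call a walk *regular* if it takes no exit and stops at a node with $g_q\le1/K$. Call a label *long* if its squared norm is at least $1/2$.

**Lemma 13** (Long, nearly orthogonal labels). *With probability at least an absolute constant $\varepsilon_1>0$, the walk is regular and its label is long. Moreover $d\ge K/2$. If $Z,\tilde Z$ are the labels of two conditionally independent walks from the same random node, then*

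$$\mathbb E\min\{1,2|\langle Z,\tilde Z\rangle|\}\le\Xi\doteq2/\rho^2+8/\sqrt K.$$

*Proof:* Project the partial labels onto $H'$, and call the final projection $Z'$. If $4\pi^2c_e<\kappa$, then $2\pi\Pi\mathbf 1_e\in M$, so $u_e^{H'}=0$. Otherwise $|u_e^{H'}|^2\le1/c_e\le4\pi^2/\kappa\le1$. Thus the projected martingale has steps of length at most $1$.

From any state, it later moves a distance greater than $2$ with probability at most $1/2$, by (10) and Doob's inequality. Iterating gives a geometric tail, so $\mathbb E|Z'|^4\lesssim1$. On the other hand, $\mathbb E|Z'|^2=2\dim H'/d\ge1$. The Paley–Zygmund inequality gives $\mathbb P(|Z'|^2\ge1/2)\ge2\varepsilon_1$ for an absolute $\varepsilon_1$.

By Lemma 12, the walk is irregular with probability at most $2/\rho^2+1/K\le\varepsilon_1\le1/2$. This proves the first assertion. It is regular with probability at most $\mu(\mathcal V)/K=d/K$, which proves the second.

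Finally, split the steps of the first walk, up to and including its first exit, according to whether $g_q\le1/K$ at their tail. This gives two martingale sums $Z_1,Z_2$, with $Z=Z_1+Z_2$ if there is no exit. By (1) and Lemma 12,

$$\mathbb E_q\,Z_1\otimes Z_1\preceq\tfrac2KI,\qquad\mathbb E|Z_2|^2\le\tfrac2K.$$

Since $\mathbb E_q|\tilde Z|^2=2$, we get $\mathbb E\langle Z_l,\tilde Z\rangle^2\le4/K$ for $l=1,2$. The bound follows. ∎

### B. The sampled graph

*Proof of Theorem 11:* Put $\Delta=TK/d$. Since $d\ge K/2$, we have $\Delta_0\le\Delta\le2\Delta_0$. For large $K$, it follows that $2T\le d$.

Given $q_i$, the expected counting measure of the labels of its edges is $\Delta$ times the law of $Z$ under $\mathbb P_{q_i}$, restricted to regular walks. Given $q'_j$, reversal shows that the corresponding measure is at most $\Delta$ times the law of $-Z$ under $\mathbb P_{q'_j}$. Potential edges with no common end are independent. Those with one common end are independent given that end.

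Let $m_0$ be the number of edges, $m_1$ the number with long labels, and $d_0$ the dimension spanned by all labels. Then $\mathbb Em_0\le\Delta T$ and $\mathbb Em_1\ge\varepsilon_1\Delta T$.

Let $\Sigma$ be the sum of the squared cosines between long labels, over ordered pairs of edges. The Gram matrix of the normalized long labels has trace $m_1$ and squared Frobenius norm $\Sigma$, so $m_1^2\le d_0\Sigma$. Count equal pairs directly, pairs with one common end by Lemma 13, and the other pairs by (10). This gives

$$\mathbb E\Sigma\le\Delta T+2T\Delta^2\Xi+\frac{16(\Delta T)^2}d=\Delta T\Big(1+2\Delta\Xi+\frac{16\Delta^2}K\Big)\le2\Delta T$$

for large $\rho$ and $K$. By Cauchy–Schwarz, $\mathbb Ed_0\ge\varepsilon_1^2\Delta T/2$.

Let $m_2=\sum_f(1-w_f)$ be the weight lost in step 5. Lemma 16 in the Appendix gives $\mathbb Em_2\le2T$. With $\varepsilon=\varepsilon_1^2/4$, the variable

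$$Y=d_0-m_2-\varepsilon m_0-2T$$

satisfies $\mathbb EY\ge\varepsilon_1^2\Delta T/4-4T\ge T$ and $Y\le T^2$. Hence $Y>0$ with probability at least $1/T\ge1/d$.

On this event the total weight $m_0-m_2$ exceeds $2T$, so the parts in step 6 have resistances $O(\varepsilon^{-3})$. At most $m_2+\varepsilon m_0$ edges are cut or have weight zero. The labels of the remaining edges therefore span more than $2T$ dimensions.

If every cycle within every part had label zero, these labels would be spanned by those of a forest, which has fewer than $2T$ edges. So some part has a cycle with nonzero label. With weights $w_f/B_0$, that part is a $B_2$-network. ∎

## VII. OVERALL ESTIMATOR: THE NETWORK-SCREENING ALGORITHM

We now alternate between building a network and conditioning on an integer that it reveals.

---

**Algorithm 2**: NETWORK-SCREENING

**Input**: graph, variances, measurements, failure probability $p\le1/2$, list size $N$.

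1. Set $H=\mathcal H$ and $\lambda_0=0$.
2. While $d=\dim H\ge1$:
   - Set $R_d=1/(32\log(8d^4/p))$. Call BUILD-NETWORK$(H,R_d/B_2)$ up to $\lceil d\log(10\ell/p)\rceil$ times. If all calls fail, leave the loop.
   - Choose a cycle of the network with label $v\ne0$, and decode it by Proposition 7.
   - Replace $H$ by $H\cap v^\perp$. Replace $\lambda_0$ by a lattice point that agrees with all decoded values, and abort if there is none.
3. Report the confidence set $\Lambda\cap(\lambda_0+H)$. If $\dim H\le3\log(16N)/\varepsilon_0$, also return its (at most) $N$ points closest to $b$.

---

### A. Assessment of the estimator

**Theorem 14** (Near-optimal estimation on every graph). *There is an absolute constant $B$ such that the following holds for every graph, all variances and all true orientations, at noise level $1$. Algorithm 2 runs in time polynomial in the input size, $N$ and $\log(1/p)$, and:*

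1) *its confidence set contains $\lambda^\circ$ with probability at least $1-p$;*
2) *if $p_1(B\sqrt{L_m})\le p$, the confidence set is exactly $\{\lambda^\circ\}$ with probability at least $1-p$;*
3) *if $p_N(B\sqrt{L_mL_N})\le1/2$ and $p=1/200$, then with probability at least $0.99$ the algorithm returns at most $N$ hypotheses, one of which is $\lambda^\circ$.*

*Proof:* The running time is treated in Section VII-B. The networks and subspaces do not depend on the measurements. By Proposition 7, some decoding step errs with probability at most $\sum_dp/(2d^2)<0.9p$. This proves statement 1.

Put $j=\lceil\varepsilon_0d\rceil$, so that $d\le j/\varepsilon_0$. For a suitable absolute constant $B_3$, the hypothesis of Theorem 11 at dimension $d$ follows from

$$\kappa_j\ge B_3L_m\log(2j/p). \tag{11}$$

The probability that all calls fail at some dimension satisfying (11) is at most $p/10$.

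For statement 2, put $s=B\sqrt{L_m}$. Lemma 5 gives $\kappa_j\ge2s^2\log(j/p)\ge s^2\log(2j/p)$. Thus (11) holds for all $j$ when $B^2\ge B_3$, and the loop ends with $H=\{0\}$.

For statement 3, put $s=B\sqrt{L_mL_N}$ and $x=\log(16N)$. If $j\ge3x$, then

$$\log(400j)\le4\log j\le8L_N\log(j/x).$$

Lemma 5 therefore gives (11) for these $j$ when $B^2\ge4B_3$. Except with probability $p$, the loop makes no error and reaches a dimension at which step 3 produces a list.

That list misses $\lambda^\circ$ only if $N$ other lattice points are at least as close to $b$. The expected number of such points is

$$\sum_{\lambda\ne0}\mathbb P\big(\langle a,\lambda\rangle\ge|\lambda|^2/2\big)\le\sum_{\lambda\ne0}\mathrm e^{-|\lambda|^2/8}\le\frac1{\lfloor s/2\rfloor}\sum_{\lambda\ne0}\mathrm e^{-|\lambda|^2/2s^2}.$$

For the last inequality, group the positive multiples of each primitive lattice vector into consecutive blocks of length $\lfloor s/2\rfloor$. By (2), the final sum is at most $2N$. Markov's inequality bounds the probability of a miss by $2/\lfloor s/2\rfloor$, which is at most $1/200$ when $B\ge800$. ∎

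In case 2, formula (93) of [1] turns the output into the orientation estimate of an oracle that knows $\gamma^\circ$. Since $p_1(1)\le p_1(s)\le p$, the output also equals the global maximum likelihood solution of [1, Problem 7] with probability at least $1-2p$.

**Corollary 15** (The threshold). *Let $s^\star$ be the noise level with $p_1(s^\star)=1/2$, and put $\bar s=\min_j\sqrt{\kappa_j/\log 2j}$. Then*

$$\bar s/\sqrt{L_m}\lesssim s^\star\lesssim\bar s.$$

*Proof:* The upper bound is Lemma 5. Noise level $s$ is equivalent to dividing each $\kappa_j$ by $s^2$. When $s$ is a small constant times $\bar s/\sqrt{L_m}$, condition (11) then holds for all $j$ with $p=1/2$. So Algorithm 2 succeeds with probability at least $1/2$. ∎

### B. Complexity

We take the variances to be rational. Arithmetic on the measured angles, and sampling from explicit finite distributions, are charged unit cost.

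*Subspaces and lattice points:* There are at most $\ell$ rounds. Each determines the sum of $k^\circ$ along a closed walk with $O(m^2)$ steps. The subspace $H$ consists of the harmonic vectors that sum to zero along these walks, so all labels have polynomial bit length. We obtain $\lambda_0=2\pi\Pi k$ by solving the accumulated equations for an integer vector $k$, using Hermite normal form.

*Networks:* Each breadth-first search stops after at most $n+2$ pairs. The remaining work consists of linear systems, Lemma 3, and two convex programs. The ellipsoid method solves these programs to the stated accuracy in polynomial time [24].

*The list:* Step 3 applies Lemma 4 in rank $O(\log2N)$, which takes polynomial time.

## VIII. CONCLUSION

On every pose graph, the integer vector of Carlone and Censi can be recovered in polynomial time at noise levels within a factor $O(\sqrt{\log\log m})$ of the statistical limit. A similar statement holds for lists of hypotheses. The reason is that a graph lattice with few short vectors always offers either a short cycle or a well-connected network of walks.

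Our constants are large, and we have not implemented the algorithm. The factor $\sqrt{\log\log m}$ enters only through Lemma 10. We do not know whether another algorithm can remove it.

## APPENDIX

**Lemma 16** (Little weight is lost). *In the proof of Theorem 11, $\mathbb Em_2\le2T$ if $B_0$ is large enough.*

*Proof:* For a finite measure $\alpha$ on $H$ with total mass $|\alpha|$, put

$$\Omega(\alpha)=\sup_{|\zeta|\le1}\int|\langle\zeta,v\rangle|\,d\alpha(v).$$

Let $\Omega$ be this quantity for the counting measure of the sampled labels. By semidefinite duality, the weight lost by an exact solution of step 5 is

$$\max_{P\succeq0}\ \sum_f\min\{1,\langle v_f,Pv_f\rangle\}-B_0\operatorname{Tr}P .$$

For $\zeta\sim\mathcal N(0,P)$, each summand is at most $\langle v_f,Pv_f\rangle^{1/2}=\sqrt{\pi/2}\,\mathbb E|\langle\zeta,v_f\rangle|$. The sum is thus at most $\Omega\sqrt{(\pi/2)\operatorname{Tr}P}$. Maximizing over the trace, and allowing for the accuracy of step 5, gives $m_2\le1+\Omega^2/B_0$. It remains to prove $\mathbb E\Omega^2\lesssim\rho^2\Delta^2T$.

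For independent random vectors $X_i$, symmetrization and contraction [25, Lemma 6.3 and Theorem 4.12] give

$$\mathbb E\sup_{|\zeta|\le1}\Big(\sum_i\big(|\langle\zeta,X_i\rangle|-\mathbb E|\langle\zeta,X_i\rangle|\big)\Big)^2\le16\sum_i\mathbb E|X_i|^2 .$$

Let $\alpha_i$ be independent random measures on the ball of radius $\rho$. Take $X_i$ to be $|\alpha_i|$ times a sample from $\alpha_i/|\alpha_i|$, or zero if $\alpha_i=0$. Jensen's inequality yields

$$\mathbb E\,\Omega\Big(\sum_i\alpha_i\Big)^2\lesssim\Omega\Big(\mathbb E\sum_i\alpha_i\Big)^2+\rho^2\sum_i\mathbb E|\alpha_i|^2. \tag{12}$$

Apply (12) conditionally on all the $q'_j$, with $\alpha_i$ the counting measure of the labels at $q_i$. Given $q_i$, its degree is binomial with mean at most $\Delta$. So, after removing the conditioning, $\mathbb E|\alpha_i|^2\le\Delta^2+\Delta$.

The conditional mean of $\sum_i\alpha_i$ is $\sum_j\alpha'_j$, where $\alpha'_j$ depends only on $q'_j$ and has mass at most $\Delta$. Apply (12) again to the $\alpha'_j$. The mean of their sum is at most $\Delta T$ times the law of $Z$. By (10), its value of $\Omega$ is at most $\Delta T\sqrt{2/d}\le\Delta\sqrt T$. Adding the three contributions proves the claim. ∎
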